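# A SHORT CONVERGENCE PROOF FOR A PROJECTION SUBGRADIENT ALGORITHM FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES AND EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof that the projection subgradient algorithm of Guo, Yu and Zhu converges strongly to the nearest common solution of a pseudomonotone variational inequality and a pseudomonotone equilibrium problem in a Hilbert space. The operator is Lipschitz, the bifunction is jointly weakly sequentially continuous and convex in its second variable, and a common solution is assumed to exist. We state two conditions on which the original proof relies implicitly: a relaxation parameter does not exceed the Armijo step, and the subgradients are either bounded or taken on an open set. Examples show that the theorem is false if either is omitted. The proof needs no case analysis of the Armijo steps and no weak continuity of the operator.

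Keywords: Pseudomonotone variational inequality, pseudomonotone equilibrium problem, shrinking projection, subgradient, linesearch.

MSC2020: 47J25, 47J20, 65K10.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The variational inequality for an operator $\phi:C\to H$ asks for $p\in C$ with
$$\langle\phi(p),h-p\rangle\ge0,\quad\forall h\in C. \tag{1}$$
Its solutions form the set $VI(C,\phi)$. We call $\phi$ pseudomonotone if, for $x,y\in C$, the inequality $\langle\phi(x),y-x\rangle\ge0$ implies $\langle\phi(y),y-x\rangle\ge0$.

The equilibrium problem for a bifunction $f$ asks for $p\in C$ with
$$f(p,h)\ge0,\quad\forall h\in C. \tag{2}$$
Its solutions form the set $EP(C,f)$.

The extragradient method ([7]) was extended to (2), with an Armijo linesearch, in [8]. Strongly convergent linesearch methods appear in [1, 2, 10], and recent variants dispense with joint weak continuity of $f$ ([3]). Guo, Yu and Zhu [4] combine a self-adaptive step for (1), a linesearch step for (2) and the shrinking projection method ([9]). Their Theorem 3.1 asserts strong convergence to the common solution nearest to the starting point.

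Their proof studies weak cluster points. It quotes four lemmas: a bound for proximal points, a semicontinuity property of subdifferentials, Minty's lemma and a criterion for strong convergence. It also uses a perturbation argument for $\phi$, and it separates two cases according to whether the Armijo steps tend to zero. The related proofs in [1, Theorems 1 and 2] and [2, Theorem 2] use the same two cases and three of the four lemmas.

The purpose of this paper is to prove the theorem without any of these tools. We use three observations.

(a) The iterates are projections of one point onto nested sets, so they converge in norm before their limit is identified. This idea is known; see [6] and, for equilibrium problems, [5].

(b) The proximal points and the subgradients can each be bounded by evaluating $f$ at one suitable point.

(c) The accepted Armijo point tends to the limit of the iterates. The preceding trial point is obtained from it by a dilation with a fixed ratio, so it has the same limit. The customary inequality at that trial point then settles both cases at once.

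The estimates for a single iteration are essentially those of [4, 8], and we reprove them.

As printed, the theorem of [4] is false for two independent reasons (Examples 3.1 and 3.2). The passage from (24) to (25) in [4] needs the parameter $\varsigma_k$ to be at most the Armijo step $\eta_k$. Also, the subgradients are claimed to be bounded, which can fail for subgradients relative to $C$. We prove boundedness when they are taken on an open set, as in [10], and assume it otherwise. These are the only restrictions we add.

## 2. Notations and Lemmas

We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. The projection onto a nonempty closed convex set $K$ is nonexpansive. For $x\in H$ and $q\in K$ it satisfies
$$\langle x-proj_K[x],\,q-proj_K[x]\rangle\le0, \tag{3}$$
or equivalently
$$\|q-proj_K[x]\|^2\le\|q-x\|^2-\|proj_K[x]-x\|^2. \tag{4}$$
A quotient with denominator $\|g\|$ or $\|g\|^2$ is read as zero when $g=0$.

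Let $D\supset C$ be convex and let $f:C\times D\to\mathbb R$. The setting of [4] is $D=C$. We assume:

(BF1): $f(x,x)=0$ for $x\in C$;

(BF2): $f$ is pseudomonotone with respect to $EP(C,f)$, that is, $f(x,q)\le0$ for $x\in C$ and $q\in EP(C,f)$;

(BF3): $f(x^k,y^k)\to f(x,y)$ whenever $x^k\rightharpoonup x$ in $C$ and $y^k\rightharpoonup y$ in $D$;

(BF4): for $x\in C$, the function $f(x,\cdot)$ is convex and the set
$$\partial_2f(x,x):=\{\psi\in H: f(x,y)\ge\langle\psi,y-x\rangle,\ \forall y\in D\}$$
is nonempty.

**Lemma 2.1.** *Let $x,g\in H$, $q\in C$, $\gamma\in(0,2)$ and $0\le a\le\langle g,x-q\rangle$. Then*
$$\Big\|proj_C\Big[x-\frac{\gamma a}{\|g\|^2}g\Big]-q\Big\|^2\le\|x-q\|^2-\gamma(2-\gamma)\frac{a^2}{\|g\|^2}.$$

*Proof.* By nonexpansiveness, the left side is at most
$$\|x-q\|^2-\frac{2\gamma a}{\|g\|^2}\langle g,x-q\rangle+\frac{\gamma^2a^2}{\|g\|^2}.$$
Now use $\langle g,x-q\rangle\ge a$. □

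**Lemma 2.2.** *Assume (BF3).*

(i) *If $K\subset C$ and $K'\subset D$ are bounded, closed and convex, then $f$ is bounded on $K\times K'$.*

(ii) *If $\{z^k\},\{v^k\}\subset C$ both converge to $p$ and $\{y^k\}\subset C$ is bounded, then $f(z^k,y^k)-f(v^k,y^k)\to0$.*

*Proof.* (i) Every sequence in $K\times K'$ has a subsequence converging weakly in $K\times K'$, and $f$ has a finite limit along it.

(ii) Every subsequence has a further subsequence along which $y^k\rightharpoonup y$ for some $y\in C$. Along it, both terms tend to $f(p,y)$. □

## 3. Main results

Assume that $\phi:C\to H$ is pseudomonotone and $L$-Lipschitz with $L>0$, that $f$ satisfies (BF1)–(BF4), and that
$$\Omega:=VI(C,\phi)\cap EP(C,f)\ne\emptyset.$$
Fix $\sigma,\tau,\theta,\eta\in(0,1)$ and $\delta\in(0,2)$. The following conditions refer to the parameters, the Armijo steps $\eta_k$ and the subgradients $\psi^k$ of the algorithm below.

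(C1): $\varpi_k\in[\varpi_0,1]$, where $\varpi_0>0$;

(C2): $\beta_k\in(0,2)$ and $0<\liminf\beta_k\le\limsup\beta_k<2$;

(C3′): $c\,\eta_k\le\varsigma_k\le\eta_k$ for a constant $c>0$;

(C4): $D$ is open, or $\{\psi^k\}$ is bounded.

Condition (C3) of [4] reads $0<\liminf\varsigma_k\le\limsup\varsigma_k<1$, with $\varsigma_k\in(0,1)$. It implies the left inequality of (C3′), so only the right one is an added restriction. The choice $\varsigma_k=\eta_k$, which gives the step of [8], always satisfies (C3′).

**Algorithm 3.1** ([4]). Take $x^0\in H$ and put $C_1=C$, $x^1=proj_C[x^0]$, $k=1$.

*Step 1.* Let $\lambda_k$ be the first of the numbers $\sigma,\sigma\tau,\sigma\tau^2,\dots$ for which
$$w^k=proj_C[x^k-\lambda_k\phi(x^k)]\quad\text{satisfies}\quad\lambda_k\|\phi(x^k)-\phi(w^k)\|\le\theta\|x^k-w^k\|. \tag{5}$$
Put
$$t^k=x^k-w^k+\lambda_k\phi(w^k),\qquad a_k=(1-\theta)\|x^k-w^k\|^2,\qquad v^k=proj_C\Big[x^k-\frac{\delta a_k}{\|t^k\|^2}t^k\Big].$$

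*Step 2.* Put
$$y^k=\arg\min_{y\in C}\Big\{f(v^k,y)+\frac1{2\varpi_k}\|v^k-y\|^2\Big\},\qquad d_k=\|v^k-y^k\|,$$
and $z^{k,m}=v^k+\eta^m(y^k-v^k)$ for $m\ge0$. Let $m_k$ be the least $m\ge1$ with
$$f(z^{k,m},y^k)+\frac{\delta}{2\varpi_k}d_k^2\le0. \tag{6}$$
Write $\eta_k=\eta^{m_k}$ and $z^k=z^{k,m_k}$. Choose $\psi^k\in\partial_2f(z^k,z^k)$, taking $\psi^k=0$ when possible, and put
$$b_k=-\frac{\varsigma_k}{1-\varsigma_k}f(z^k,y^k),\qquad u^k=proj_C\Big[v^k-\frac{\beta_kb_k}{\|\psi^k\|^2}\psi^k\Big].$$

*Step 3.* Put
$$C_{k+1}=\{h\in C_k:\|u^k-h\|\le\|x^k-h\|\},\qquad x^{k+1}=proj_{C_{k+1}}[x^0].$$

*Step 4.* Increase $k$ by one and repeat from Step 1.

**Remark 3.1.** We have corrected evident misprints in [4]. The test points in (1) range over $C$, the vector $t^k$ involves the operator rather than the bifunction, and the counter starts at $1$. When $w^k=x^k$, one continues with Step 2, since $u^k$ would otherwise be undefined.

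**Proposition 3.1.** *Let $x^k\in C$ and $q\in\Omega$.*

(i) *The search (5) stops, and $\lambda_k\ge\min\{\sigma,\tau\theta/L\}$.*

(ii) $0\le a_k\le\langle t^k,x^k-q\rangle$.

(iii) *The point $y^k$ exists, is unique and satisfies*
$$f(v^k,h)\ge f(v^k,y^k)+\frac1{\varpi_k}\langle v^k-y^k,h-y^k\rangle,\quad\forall h\in C. \tag{7}$$
*In particular,*
$$f(v^k,y^k)\le-d_k^2/\varpi_k, \tag{8}$$
*and the search (6) stops.*

(iv) $\dfrac{c\delta}{2}\|z^k-v^k\|^2\le b_k\le\langle\psi^k,v^k-z^k\rangle\le\langle\psi^k,v^k-q\rangle$.

*Proof.* We omit the index $k$, except in $\eta_k$.

(i) Every trial value $\lambda\le\theta/L$ is accepted.

(ii) We have the identity
$$\begin{aligned}\langle t,x-q\rangle={}&\langle x-\lambda\phi(x)-w,w-q\rangle+\lambda\langle\phi(x),x-q\rangle+\lambda\langle\phi(w),w-q\rangle\\&+\|x-w\|^2-\lambda\langle\phi(x)-\phi(w),x-w\rangle.\end{aligned}$$
The first term is nonnegative by (3), and the next two by pseudomonotonicity. The second line is at least $a$ by (5).

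(iii) The objective is continuous and strictly convex, and it is coercive by (BF4). It therefore has a unique minimizer. Comparing $y$ with $y+s(h-y)$ for $0<s\le1$, and using convexity, gives
$$0\le s\big(f(v,h)-f(v,y)\big)-\frac s\varpi\langle v-y,h-y\rangle+\frac{s^2}{2\varpi}\|h-y\|^2.$$
Divide by $s$ and let $s\to0$ to get (7). Taking $h=v$ gives (8).

If $d=0$, then (6) holds with $m=1$. If $d>0$, the left side of (6) tends, as $m\to\infty$, to $f(v,y)+\delta d^2/(2\varpi)$. This is negative by (8), because $\delta<2$.

(iv) The subgradient inequality, (6) and (BF2) give
$$\langle\psi,z-y\rangle\ge-f(z,y)\ge\frac\delta2d^2,\qquad\langle\psi,z-q\rangle\ge-f(z,q)\ge0.$$
The latter is the last inequality of (iv). Since $v-z=\frac{\eta_k}{1-\eta_k}(z-y)$, the former and (C3′) yield
$$\langle\psi,v-z\rangle\ge-\frac{\eta_k}{1-\eta_k}f(z,y)\ge b\ge\frac{c\delta}2\eta_kd^2\ge\frac{c\delta}2\|z-v\|^2.\qquad\square$$

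**Theorem 3.1.** *Let $\phi$ be pseudomonotone and Lipschitz on $C$, let $f$ satisfy (BF1)–(BF4), and let $\Omega\neq\emptyset$. Under (C1), (C2), (C3′) and (C4), Algorithm 3.1 is well defined and $x^k\to proj_\Omega[x^0]$.*

*Proof.* **Step 1.** *The algorithm is well defined and $\Omega\subset C_k$ for all $k$.*

Choose $\kappa>0$ below $\delta(2-\delta)$ and all the numbers $\beta_k(2-\beta_k)$. Suppose that $x^k\in C$ has been constructed, and let $q\in\Omega$. By Proposition 3.1 (ii) and (iv), Lemma 2.1 applies to both $v^k$ and $u^k$, and gives
$$\|u^k-q\|^2\le\|x^k-q\|^2-\kappa\Big(\frac{a_k^2}{\|t^k\|^2}+\frac{b_k^2}{\|\psi^k\|^2}\Big). \tag{9}$$
The set $C_{k+1}$ is the intersection of $C_k$ with a closed half-space or with $H$. By (9) and induction, it is closed and convex and contains $\Omega$. Hence $x^{k+1}$ is defined.

**Step 2.** *The sequences $\{x^k\}$, $\{u^k\}$ and $\{v^k\}$ converge to one point $p\in C$.*

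By (4),
$$\|h-x^k\|^2\le\|h-x^0\|^2-\|x^k-x^0\|^2,\quad\forall h\in C_k. \tag{10}$$
Taking $h\in\Omega$ shows that $\|x^k-x^0\|$ is bounded. Taking $h=x^j$ with $j\ge k$ shows that it is nondecreasing, and then that $\{x^k\}$ is Cauchy. Let $p$ be the limit.

Since $x^{k+1}\in C_{k+1}$, we have $\|u^k-x^{k+1}\|\le\|x^k-x^{k+1}\|$, so $u^k\to p$. Now (9) gives
$$a_k/\|t^k\|\to0,\qquad b_k/\|\psi^k\|\to0. \tag{11}$$
As $\|v^k-x^k\|\le\delta a_k/\|t^k\|$, also $v^k\to p$.

By Proposition 3.1, $a_k=0$ when $t^k=0$, and $b_k=0$ when $\psi^k=0$. So (11) gives $a_k\to0$ if $\{t^k\}$ is bounded, and $b_k\to0$ if $\{\psi^k\}$ is bounded.

**Step 3.** $p\in\Omega$.

Since $\|w^k-x^k\|\le\sigma\|\phi(x^k)\|$ and $\phi$ is Lipschitz, $\{w^k\}$ and $\{t^k\}$ are bounded. Thus $a_k\to0$, that is, $w^k\to p$. For $h\in C$, (3) gives
$$\langle\phi(x^k),h-w^k\rangle\ge\lambda_k^{-1}\langle x^k-w^k,h-w^k\rangle.$$
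The right side tends to zero by Proposition 3.1 (i). Hence $p\in VI(C,\phi)$.

We turn to (2). If $d_k>1$, the point $e^k=v^k+(y^k-v^k)/d_k$ lies in $C$ at distance $1$ from $v^k$. Convexity and (8) give
$$f(v^k,e^k)\le f(v^k,y^k)/d_k\le-d_k.$$
By Lemma 2.2 (i), $\{d_k\}$ is bounded, and so are $\{y^k\}$ and $\{z^k\}$.

If $D$ is open, take a closed ball $B\subset D$ with centre $p$ and radius $2r>0$. For all large $k$ and every unit vector $e$, we have $v^k+re\in B$. Since $\langle\psi^k,v^k-z^k\rangle\ge0$,
$$r\langle\psi^k,e\rangle\le\langle\psi^k,v^k+re-z^k\rangle\le f(z^k,v^k+re).$$
The right side is bounded uniformly in $k$ and $e$, by Lemma 2.2 (i). So $\{\psi^k\}$ is bounded under either alternative of (C4). Therefore $b_k\to0$, and Proposition 3.1 (iv) gives $z^k\to p$.

The preceding trial point has the same limit:
$$\tilde z^k:=z^{k,m_k-1}=v^k+\eta^{-1}(z^k-v^k)\to p.$$
It satisfies $f(\tilde z^k,y^k)\ge-\delta d_k^2/(2\varpi_k)$, because either it was rejected in (6) or it equals $y^k$. Combining this with (8) and Lemma 2.2 (ii), we get
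$$\Big(1-\frac\delta2\Big)d_k^2\le f(\tilde z^k,y^k)-f(v^k,y^k)\to0.$$
Hence $y^k\to p$. Letting $k\to\infty$ in (7), with $\varpi_k\ge\varpi_0$, gives $f(p,h)\ge f(p,p)=0$ for all $h\in C$. Thus $p\in EP(C,f)$.

**Step 4.** $p=proj_\Omega[x^0]$.

For $q\in\Omega$, the limit of (10) is
$$\|q-p\|^2+\|p-x^0\|^2\le\|q-x^0\|^2.$$
So $p$ is the unique point of $\Omega$ nearest to $x^0$. □

**Remark 3.2.** In [4], $\phi$ is also assumed to be weakly sequentially continuous and pseudomonotone on all of $H$. Neither assumption was needed.

We finish by showing that neither added restriction can be omitted. Both examples satisfy all the hypotheses of [4]. In both, $\phi=0$, so that $v^k=x^k$, and
$$\delta=\eta=\varpi_k=\tfrac12,\qquad\beta_k=1.$$
They share one computation. Suppose that $C$ is the real line, that $f(x,y)=x(y-x)$ for $x>0$, and that $v^k=s>0$. Then $y^k=s/2$ and
$$f(3s/4,\,s/2)=-\frac{3s^2}{16}\le-\frac{s^2}8=-\frac{\delta}{2\varpi_k}d_k^2.$$
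Hence $\eta_k=1/2$ and $z^k=3s/4$.

**Example 3.1** (the bound $\varsigma_k\le\eta_k$). Let $H=C=D=\mathbb R$, $f(x,y)=\max\{x,0\}(y-x)$, $\varsigma_k=16/17$ and $x^0=1$. Then (C4) holds and $\Omega=(-\infty,0]$.

We find $\psi^1=3/4$, $b_1=3$ and $u^1=-3$. So $C_2=(-\infty,-1]$ and $x^2=-1$. Since $f(-1,\cdot)=0$, we have $x^k=-1$ for all $k\ge2$, whereas $proj_\Omega[x^0]=0$.

**Example 3.2** (condition (C4)). Let $H=\mathbb R^2$, $C=D=\mathbb R\times\{0\}$, $f(x,y)=x_1(y_1-x_1)$, $\varsigma_k=1/2$ and $x^0=(1,0)$. Then $\Omega=\{(0,0)\}$.

Suppose that $x^k=(s_k,0)$ with $0<s_k\le1$, and that $C_k\supset(-\infty,s_k]\times\{0\}$. Then $\eta_k=\varsigma_k$, and $\psi^k=(3s_k/4,\,2^k)$ belongs to $\partial_2f(z^k,z^k)$. This choice gives
$$u^k=(s_k-\varepsilon_k,0),\qquad\varepsilon_k=\frac{9s_k^3}{64\|\psi^k\|^2}\in(0,4^{-k}).$$
Hence $s_{k+1}=s_k-\varepsilon_k/2$ and $C_{k+1}=(-\infty,s_{k+1}]\times\{0\}$. By induction,
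$$s_k\ge1-\frac12\sum_{j\ge1}4^{-j}=\frac56$$
for all $k$. Thus (C3′) holds, but the limit of $\{x^k\}$ is not a solution.

## REFERENCES

[1] L. Deng, R. Hu and Y. Fang, *A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces*, arXiv:2006.04022.

[2] B.V. Dinh and D.S. Kim, *Extragradient algorithms for equilibrium problems and symmetric generalized hybrid mappings*, arXiv:1508.03907.

[3] B.V. Dinh, T.T.H. Thanh, B.T. Tuyen and J.S. Chen, *The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces*, Optim. Lett. (2026), DOI: 10.1007/s11590-026-02328-3.

[4] W. Guo, Y. Yu and Z. Zhu, *Projection subgradient algorithms for solving pseudomonotone variational inequalities and pseudomonotone equilibrium problems*.

[5] D.V. Hieu, L.D. Muu and P.K. Anh, *Parallel hybrid extragradient methods for pseudomonotone equilibrium problems and nonexpansive mappings*, Numer. Algorithms, **73**(2016), 197–217.

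[6] Y. Kimura and W. Takahashi, *On a hybrid method for a family of relatively nonexpansive mappings in a Banach space*, J. Math. Anal. Appl., **357**(2009), 356–363.

[7] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekon. Mat. Metody, **12**(1976), 747–756.

[8] T.D. Quoc, L.D. Muu and N.V. Hien, *Extragradient algorithms extended to equilibrium problems*, Optimization, **57**(2008), 749–776.

[9] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl., **341**(2008), 276–286.

[10] P.T. Vuong, J.J. Strodiot and V.H. Nguyen, *Extragradient methods and linesearch algorithms for solving Ky Fan inequalities and fixed point problems*, J. Optim. Theory Appl., **155**(2012), 605–627.
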